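# The Price of an Unknown Population: Sharp Rates for Power-Law Scaling Relations via Distributional Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Observation-aware inference compares data with simulations that have passed through the measurement process, and it normally requires a model of the latent population. We determine what it costs to drop that model when $d$ observables follow increasing power laws of one latent scale. The observables carry additive Gaussian scatter of unknown covariance and additive noise of arbitrary law, which can be sampled. For almost every vector of slopes, the optimal rate for the scaling parameters is
$$n^{-1/2}\exp\{(\log n)^{1/(2d-1)+o(1)}\}.$$
Root-$n$ inference is therefore impossible, the loss is smaller than every power of $n$, and each additional observable reduces it. The rate is attained by a maximum mean discrepancy (MMD) pseudo-posterior with a fixed Gaussian kernel, and by a confidence set that is valid at every sample size. For two observables we treat every irrational slope. The logarithm of the loss is then given, up to powers of $\log\log n$ in its value and argument, by an explicit function of the rational approximations to the slope. Every exponent between $1/3$ and $1$ occurs.

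## 1 Introduction

Many scientific catalogs record several noisy properties of each object, all driven by one latent scale. For galaxy clusters the scale is mass, and richness, lensing signal and gas observables are modeled as power laws of it. Fitting these relations requires some account of how the latent scale is distributed, and a wrong population model can bias the slopes.

Farahi, Zhou and Vashistha [1] introduced OASIS, which simulates the latent population, applies the observation model, and weights parameters by the MMD between simulated and observed catalogs. Their applications are errors-in-variables regression and a multi-wavelength cluster survey. They prove consistency for finite-dimensional simulators, and suggest that the approach is robust to the structure of the latent population. We ask how precisely any method can recover the scaling relations when the population is left completely free, and whether distributional matching reaches that precision.

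Two familiar cases point in opposite directions. Under Gaussian noise the population itself can be recovered only at logarithmic rates [2], whereas a linear relation can be estimated at rate $n^{-1/2}$ [3]. Power laws behave like neither.

**Contributions.** We prove matching upper and lower bounds for any number of observables, at almost every slope vector and at every algebraic slope vector that is not rational (Theorem 3.2). For two observables we obtain the rate at every irrational slope (Theorem 3.3). One procedure attains all these rates, without tuning and without knowing the arithmetic of the slopes.

## 2 Profiled Distributional Matching

**Context.** We keep the two-stage simulator of [1] and treat the latent population as an infinite-dimensional nuisance parameter. Selection that acts only through the latent scale is absorbed into this parameter.

**Notation.** Let $d=k+1\ge2$ and let $I\subset(0,\infty)$ be a compact interval. Each object has a latent scale $X\sim G$, where $G$ is any probability measure on $I$. Since $G$ is free, we use the first noiseless observable as the scale. For $\beta=(A,\alpha)\in(0,\infty)^{2k}$ put
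$$f_\beta(x)=(A_1x^{\alpha_1},\dots,A_kx^{\alpha_k}),$$
and let $\mu_{\beta,G}$ be the law of $(X,f_\beta(X))$. The model is
$$u^{\rm true}=(X,f_\beta(X))+Z,\qquad Z\sim N(0,\Sigma),\qquad y^{\rm obs}=u^{\rm true}+\varepsilon, \tag{1}$$
with $X,Z,\varepsilon$ independent. The parameter of interest is $\theta=(\beta,\Sigma)$, and $P_{\theta,G}$ is the law of $y^{\rm obs}$.

We observe $n$ independent draws from $P^\star=P_{\theta^\star,G^\star}$, with empirical measure $\widehat P_{\rm obs}$. The law $P_\varepsilon$ is arbitrary. It is accessed through $M\ge n$ further independent draws, with empirical measure $\widehat P_\varepsilon$. For a real number $t$, $\|t\|$ is its distance to the nearest integer.

**Inference Method.** Use the MMD of a Gaussian kernel with any fixed bandwidth. Let $\widehat P_{\theta,G}$ be the law in (1) with $P_\varepsilon$ replaced by $\widehat P_\varepsilon$. Define
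$$\Delta_{n,M}(\theta)=\min_G \mathrm{MMD}^2(\widehat P_{\rm obs},\widehat P_{\theta,G}).$$
The inner problem is convex. The procedure returns a minimizer $\hat\theta_n$ of this loss, the pseudo-posterior at temperature $\tau=n^{-1/2}$,
$$\pi_n(d\theta)\propto \exp\{-n\Delta_{n,M}(\theta)/2\}\,\pi(d\theta),$$
and, for a level $a\in(0,1)$, the set
$$\mathcal C_n=\Bigl\{\theta:\ \Delta_{n,M}(\theta)^{1/2}\le 2n^{-1/2}\bigl(1+\sqrt{\log(2/a)}\bigr)\Bigr\}.$$

**Relation to Literature.** Minimum-MMD estimation and MMD pseudo-posteriors are studied in [4, 5]. Vashistha and coauthors develop MMD inference under convolution, both for parametric latent laws [6] and for nonparametric deconvolution [7]. Our problem is the semiparametric one between these.

The closest statistical work is that of Taupin [8] and Butucea and Taupin [9]. They estimate a parametric regression function when the covariate law is unknown, and obtain rate $n^{-1/2}$ for polynomials, exponentials and some other functions. Under Gaussian error, their rates are slower than every power of $n$ unless suitably weighted versions of the regression function have Fourier transforms with Gaussian decay. A branch point prevents this for $x^\alpha$.

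Butucea and Taupin ask whether root-$n$ estimation is always possible. Our lower bounds hold with known, independent Gaussian errors, so they give a negative answer for power laws. Our upper bounds assume more than [9] about the response error, whose law is left unspecified there. Estimating-equation methods such as [10] need a nondegenerate efficient score, and cannot reach rate $n^{-1/2}$ here.

The proofs draw on several earlier ideas. The reduction to a modulus of continuity follows Donoho and Liu [11], and the use of duality to find indistinguishable mixing measures follows [12, 13]. Levenberg and Poletsky [14] used harmonic measure to study the pluripolar hull of the graph of $z^\alpha$. Coman and Poletsky [15] showed that the size of polynomials on the curve $(e^t,e^{\alpha t})$ is governed by the continued fraction of $\alpha$. The quantity needed here is different: it is the largest transverse derivative of a bounded holomorphic function that nearly vanishes on an arc of the curve.

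## 3 Theoretical Guarantees

The assumptions are listed in Appendix A and hold throughout. Proofs are in Appendices B–E.

### 3.1 Coverage and the Notion of Optimality

The first statement is a standard consequence of MMD concentration [16].

**Proposition 3.1 (Coverage).** *For every $n$, every $\theta$ and every $G$, the set $\mathcal C_n$ contains $\theta$ with probability at least $1-a$ when the data come from $P_{\theta,G}$.*

We say that the procedure **attains** $r_n$ if, with $P^\star$-probability tending to one, the ball of radius $r_n$ about $\theta^\star$ contains $\hat\theta_n$, contains $\mathcal C_n$, and has $\pi_n$-mass $1-o(1)$.

We say that $r_n$ is a **lower bound** if there are slopes $\alpha_n$ with $|\alpha_n-\alpha^\star|\ge r_n$ and populations $G_n$ such that
$$\bigl\|P_{\theta_n,G_n}^{\otimes n}-(P^\star)^{\otimes n}\bigr\|_{\rm TV}\to0,\qquad \theta_n=(A^\star,\alpha_n,\Sigma^\star).$$
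In that case, every confidence set with the coverage of Proposition 3.1 has diameter at least $r_n$ with $P^\star$-probability at least $1-2a-o(1)$. Every estimator errs by at least $r_n/2$, with probability at least $1/2-o(1)$, under one of the two laws. Both conclusions hold even when the amplitudes, $\Sigma$ and $P_\varepsilon$ are known.

### 3.2 The Sharp Rate with Several Observables

Let $2\le\rho\le d$. Say that $\alpha\in\mathbb R^k$ has **type $\rho$** if for every $\eta>0$ there is $c>0$ such that
$$\max_j\|s\alpha_j\|\ge c\,s^{-1/(\rho-1)-\eta},\qquad \|m\cdot\alpha\|\ge c\,|m|^{-(\rho-1)-\eta} \tag{2}$$
for all integers $s\ge1$ and all $m\in\mathbb Z^k$ with $m\cdot\alpha\notin\mathbb Z$.

By the Borel–Cantelli lemma, almost every $\alpha$ has type $d$. Schmidt's theorem [17] says that (2) holds with $\rho=k+1$ when $1,\alpha_1,\dots,\alpha_k$ are algebraic and linearly independent over $\mathbb Q$. Applying it to a basis shows that every algebraic $\alpha\notin\mathbb Q^k$ has type $\dim_{\mathbb Q}\operatorname{span}(1,\alpha_1,\dots,\alpha_k)$.

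**Theorem 3.2 (Sharp rate).** *Let $\alpha^\star$ have type $\rho$, and let $\eta>0$.*

1. *The procedure attains $n^{-1/2}\exp\{(\log n)^{1/(2\rho-1)+\eta}\}$.*
2. *If $\Sigma^\star$ is positive definite, then $n^{-1/2}\exp\{(\log n)^{1/(2\rho-1)-\eta}\}$ is a lower bound.*

For typical slopes the exponent is $1/3$ with two observables, $1/5$ with three, and $1/7$ with four. A third observable thus allows the slope between the first two to be estimated faster than those two alone permit. For algebraic slopes, it lowers the exponent exactly when its own slope is rationally independent of $1$ and the first slope.

The exponent has a geometric explanation. To be insensitive to $G$, a test function must nearly vanish on the latent curve. To be estimable under Gaussian noise, it must extend holomorphically. Continuing the curve $s$ times around $x=0$ leads to another sheet, and accuracy $e^{-L}$ on the real arc forces accuracy $e^{-cL/s^2}$ there. On the logarithmic scale, vanishing on the first $S$ sheets costs $S^{1/(\rho-1)}$, and neglecting the others costs $L/S^2$. With $L\asymp\log n$, these costs balance at $L^{1/(2\rho-1)}$.

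### 3.3 Every Irrational Slope

Now let $d=2$. For irrational $\alpha>0$ define
$$H(S)=\sum_{s=1}^{S-1}\log\frac1{\|s\alpha\|},\qquad q_\alpha(L)=\min\bigl\{q:\ |q\alpha-p|\le e^{-L/q}\text{ for some $p$ coprime to $q$}\bigr\},$$
and
$$T_\alpha(L)=\min\Bigl\{q_\alpha(L),\ \min_{S\ge1}\bigl[L/S^2+H(S)\bigr]\Bigr\}. \tag{3}$$
The function $T_\alpha$ is nondecreasing, is at most $L$, and tends to infinity.

**Theorem 3.3 (Arithmetic form of the rate).** *Let $d=2$, let $\alpha=\alpha^\star$ be irrational, and put $\ell_n=\log\log n$. There are constants $c,C>0$ such that:*

1. *The procedure attains $n^{-1/2}\exp\{C\ell_n^3\,T_\alpha(C\ell_n\log n)\}$.*
2. *If $\Sigma^\star$ is positive definite, then $n^{-1/2}\exp\{c\,T_\alpha(c\log n)\}$ is a lower bound.*

The two terms in (3) describe opposite effects of a good rational approximation. If it is extremely accurate relative to the sample size, the curve behaves like an algebraic curve with $q$ sheets, and inference is easy. At larger sample sizes, the same approximation produces distinct sheets that are hard to separate.

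**Corollary 3.4 (The possible exponents).** *In the setting of Theorem 3.3, put*
$$\omega=\limsup_{q\to\infty}\frac{\log\log(1/\|q\alpha\|)}{\log q},\qquad \gamma=\max\Bigl\{\frac13,\frac{\omega}{\omega+2}\Bigr\},$$
*with $\gamma=1$ if $\omega=\infty$. For every $\eta>0$, the procedure attains $n^{-1/2}\exp\{(\log n)^{\gamma+\eta}\}$. If $\Sigma^\star$ is positive definite, then $n^{-1/2}\exp\{(\log n)^{\gamma-\eta}\}$ is a lower bound along a subsequence, and along the whole sequence when $\omega\le1$.*

By choosing the continued fraction of $\alpha$, one can prescribe any $\omega\in[0,\infty]$. Hence every $\gamma\in[1/3,1]$ occurs.

## 4 Conclusion

Power-law scaling relations can be learned without a population model, at a precision only slightly worse than $n^{-1/2}$. The loss is unavoidable, and its order is set by the number of observables and the arithmetic of the slopes. Profiled distributional matching attains this order with an ordinary fixed-bandwidth kernel.

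**Limitations.** The errors in (1) are additive and independent of the latent scale. Log-normal scatter and cuts on observed quantities, both present in the cluster simulation of [1], are not covered. Neither are negative slopes. The constants are not tracked, so the rates make no numerical prediction at a given catalog size. We do not analyze the cost of computing the profiled loss.

## Appendix A: Assumptions

**Assumption A.1 (Parameter space and prior).** The parameter space is $\Theta=\mathcal B\times\mathcal S$. Here $\mathcal B\subset(0,\infty)^{2k}$ is compact and has $\beta^\star$ in its interior. The set $\mathcal S$ is a compact set of positive semidefinite matrices containing $\Sigma^\star$, possibly a singleton. The prior gives mass at least $cs^C$ to the ball of radius $s\le1$ about $\theta^\star$.

**Assumption A.2 (True population).** There are $c_0>0$ and a nondegenerate closed interval $J\subset I$ such that $G^\star(dx)\ge c_0\mathbf 1_J(x)\,dx$.

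**Assumption A.3 (Kernel).** The kernel is Gaussian, with fixed bandwidth and value one on the diagonal. Hence $\mathrm{MMD}(P,Q)$ is the $L^2$ distance between the characteristic functions of $P$ and $Q$ under a fixed nondegenerate centered Gaussian measure.

From now on $A,\alpha,f$ denote the true amplitudes, slopes and relation, and $\alpha\notin\mathbb Q^k$. Constants $c,C>0$ may depend on the model and the truth, and may change from line to line. Put
$$\Gamma=\{(x,f(x)):x\in I\},\qquad \mu^\star=\mu_{\beta^\star,G^\star},\qquad z_s=(e^{2\pi is\alpha_j})_{j\le k}.$$
Products and exponentials of vectors are taken coordinatewise. For a polynomial $B$, $\|B\|_1$ is the sum of the moduli of its coefficients. Fix an open disc $U\supset I$ whose closure lies in the right half-plane.

## Appendix B: From Test Functions to Rates

Let $D(\theta)=\min_G\mathrm{MMD}(P^\star,P_{\theta,G})$. By Assumption A.3, convolution with a probability measure contracts the MMD. Therefore
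$$\sup_\theta\bigl|\Delta_{n,M}(\theta)^{1/2}-D(\theta)\bigr|\le\xi_n:=\mathrm{MMD}(\widehat P_{\rm obs},P^\star)+\mathrm{MMD}(\widehat P_\varepsilon,P_\varepsilon), \tag{4}$$
and $\mathbb E\xi_n\le2n^{-1/2}$.

**Lemma B.1.** *If $\mathrm{MMD}(P^\star,P_{\theta,G})\to0$, then $\theta\to\theta^\star$ and $G\to G^\star$ weakly.*

*Proof.* By compactness and continuity, it suffices to consider $P_{\theta,G}=P^\star$. The characteristic function of $\varepsilon$ is nonzero near the origin. Dividing by it and using analyticity gives
$$\mu_{\beta,G}*N(0,\Sigma)=\mu^\star*N(0,\Sigma^\star).$$
Suppose $\Sigma\ne\Sigma^\star$, and project onto a direction in which the variances differ. A compactly supported law would then have a nondegenerate Gaussian convolution factor, which is impossible. So $\Sigma=\Sigma^\star$ and $\mu_{\beta,G}=\mu^\star$. It follows that $G=G^\star$ and $f_\beta=f$ on $J$, whence $\beta=\beta^\star$. ∎

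For a large integer $L$, put $R=L^3$. Write $\|\phi\|_R$ for the supremum of $|\phi|$ on the polydisc of radius $R$ about the origin of $\mathbb C^d$.

**Lemma B.2.** *Let $\nu$ be a signed measure of total variation at most $2$, supported in a fixed ball of $\mathbb R^d$. Let $Q$ be a fixed cube centered at the origin. For large $L$ and holomorphic $\phi$,*
$$\Bigl|\int\phi\,d\nu\Bigr|\le L^C\bigl(\|\hat\nu\|_{L^2(Q)}+e^{-L\log^2L}\bigr)\|\phi\|_R .$$

*Proof.* Let $K=\lceil L\log^2L\rceil$, and let $P$ be the Taylor polynomial of degree $K$ of the Fourier transform $\hat\nu$. On $Q$ we have $|P-\hat\nu|\le C^K/K!\le e^{-K}$.

Nikolskii's inequality gives $\sup_Q|P|\le CK^d\|P\|_{L^2(Q)}$. By Markov's inequality, each derivative multiplies this bound by at most $CK^2\le R/2$. Hence, for multi-indices with $|m|\le K$,
$$\Bigl|\int z^m\,d\nu\Bigr|=|\partial^mP(0)|\le CK^d\bigl(\|\hat\nu\|_{L^2(Q)}+e^{-K}\bigr)(R/2)^{|m|}.$$
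For $|m|>K$ the same bound on the moment follows from the bounded support. The Taylor coefficients of $\phi$ are at most $\|\phi\|_RR^{-|m|}$. Summing over $m$ proves the lemma. ∎

A **certificate of accuracy $L$ and cost $T$** is a holomorphic map $F(x,y)$ from the polydisc of radius $R$ to $\mathbb C^k$ such that $\|F\|_R\le e^T$ and, for all $x\in U$,
$$|F(x,f(x))|\le e^{T-2L},\qquad \bigl\|[\partial_yF(x,f(x))]^{-1}\bigr\|\le e^T .$$

**Lemma B.3.** *Let $T(L)\ge\log L$ be nondecreasing. Suppose that a certificate of accuracy $L$ and cost $T(L)$ exists for every large $L$ with $T(L)<L$. Then the procedure attains*
$$n^{-1/2}\exp\{C\,T(\lceil\log n\rceil)\log\log n\}.$$

*Proof.* Let $\delta=|\theta-\theta^\star|$ be small and positive. Put $L=\lceil2\log(1/\delta)\rceil$ and $T=T(L)$. We first prove
$$D(\theta)\ge\delta\,e^{-CT\log L}. \tag{5}$$
In Steps 1–3, $o(1)$ refers to $\delta\to0$.

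*Step 1: normalization.* Let $n_j(x)$ be the gradient of $y_j-f_j(x)$. We construct $F$ with three properties:

- $\|F\|_R\le B_1:=\exp\{C\min(T,L)\log L\}$.
- $|F|\le B_0$ on a fixed complex neighborhood of $\Gamma$, where $1\le B_0\le\min(B_1,\delta^{-1/4})$.
- On $\Gamma$, $|F|\le\delta^2$ and $\nabla F_j=n_j+o(1)$.

Let $c_1>0$ be small. If $T\le c_1L$, multiply the certificate on the left by the Taylor polynomial of degree $\lceil CT\rceil$ of $[\partial_yF(x,f(x))]^{-1}$, taken at the center of $U$. This polynomial has error at most $e^{-2T}$ on $I$, and size at most $(C+C|x|)^{CT}$ everywhere. The three properties follow with $B_0=e^{CT}$. For the $x$-derivative, note that Cauchy's estimate makes the derivative of $F(x,f(x))$ at most $e^{CT-2L}$ on $I$.

If $T>c_1L$, take $F=y-P(x)$, where $P$ is the Taylor polynomial of $f$ of degree $CL$. The properties then hold with $B_0=C$.

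*Step 2: expansion.* Let $G$ attain the minimum in $D=D(\theta)$. We may assume $D\le\delta$, so that $G\to G^\star$ by Lemma B.1. Put $\delta_\beta=|\beta-\beta^\star|$ and $\delta_\Sigma=|\Sigma-\Sigma^\star|$.

Write $\Sigma-\Sigma^\star=\Sigma_+-\Sigma_-$, using its positive and negative parts. Let $N_\pm$ be $N(0,\Sigma_\pm)$ conditioned on a small fixed ball about the origin, and set
$$\nu=\mu_{\beta,G}*N_+-\mu^\star*N_- .$$
Without the conditioning, $\hat\nu$ would equal the difference of the characteristic functions of $P_{\theta,G}$ and $P^\star$, times a factor that is bounded on a small cube $Q$. The conditioning changes $\nu$ by $O(e^{-c/\delta})$ in total variation. Lemma B.2 therefore gives
$$\Bigl|\int\phi\,d\nu\Bigr|\le D'\|\phi\|_R,\qquad D':=L^C\bigl(D+e^{-L\log^2L}\bigr). \tag{6}$$

The laws $N_\pm$ are symmetric, with covariances $\Sigma_\pm+O(\delta^2)$ and fourth moments $O(\delta^2)$. If $|\phi|\le B$ on the fixed neighborhood of $\Gamma$, Taylor's formula gives
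$$\int\phi\,d\nu=\int\phi\,d(G-G^\star)+\int\partial_y\phi\cdot(f_\beta-f)\,dG+\frac12\int\operatorname{tr}(\Sigma_+\nabla^2\phi)\,dG-\frac12\int\operatorname{tr}(\Sigma_-\nabla^2\phi)\,dG^\star+O(B\delta^2).$$
On the right, $\phi$ and its derivatives are evaluated at $(x,f(x))$.

*Step 3: two families of test functions.* For each fixed integer $m\ge0$, the expansion gives
$$\int x^mF_iF_j\,d\nu=\int x^m\,n_i^\top(\Sigma-\Sigma^\star)n_j\,dG^\star+o(\delta_\Sigma)+O(B_0^2\delta^2), \tag{7}$$
$$\int x^mF_j\,d\nu=\int x^m(f_\beta-f)_j\,dG^\star+o(\delta_\beta)+O(B_0\delta_\Sigma+B_0\delta^2). \tag{8}$$

Suppose a symmetric matrix makes the leading term of (7) vanish for all $m,i,j$. Its quadratic form then vanishes on the normal hyperplane to $\Gamma$ at every $x\in J$. There are infinitely many such hyperplanes, because $\Gamma$ is not straight. A nonzero quadratic form vanishes on at most two hyperplanes, so the matrix is zero. By finite dimensionality, finitely many of these leading terms control $\delta_\Sigma$.

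Likewise, finitely many leading terms of (8) control $\delta_\beta$, because $x^{\alpha_j}$ and $x^{\alpha_j}\log x$ are linearly independent on $J$. With (6), we obtain
$$\delta_\Sigma\le C(B_1^2D'+B_0^2\delta^2),\qquad \delta_\beta\le C(B_1D'+B_0\delta_\Sigma+B_0\delta^2).$$
Thus $\delta\le CB_1^3D'+C\delta^{5/4}$. Since $B_1\le e^{CL\log L}$, the term $e^{-L\log^2L}$ in $D'$ contributes $o(\delta)$. This proves (5).

*Step 4: statistical consequences.* Let $E_n=\{\theta:D(\theta)\le C_1\sqrt{\log n/n}\}$. By (4), $E_n$ contains $\hat\theta_n$ and $\mathcal C_n$ with probability tending to one.

Assumption A.3 gives $D(\theta)\le C|\theta-\theta^\star|$. So the normalizing constant of $\pi_n$ is at least $n^{-C}e^{-O_P(1)}$. Outside $E_n$ the weight is at most $n^{-C_1^2/4}$, with probability tending to one. For large $C_1$ it follows that $\pi_n(E_n)\to1$ in probability.

By Lemma B.1, $E_n$ shrinks to $\theta^\star$. Each $\theta\in E_n$ has either $\delta\le n^{-1/2}$ or $L\le\lceil\log n\rceil$. In the second case, (5) and the monotonicity of $T$ give the stated radius. ∎

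## Appendix C: Construction of Certificates

Rescale $y$ so that $A_j=1$. It then suffices to work on a polydisc of radius $e^r$, where $r=\log(CL^3)\asymp\log L$ and $C\ge1$.

The main construction turns a polynomial that separates finitely many sheets into a function that vanishes on the real arc to very high accuracy.

**Lemma C.1.** *Let $2\le S\le L$. Let $B$ be a polynomial in $k$ variables, of degree at most $\kappa$, such that*
$$\|B\|_1\le e^E,\qquad B(z_0)=1,\qquad B(z_s)=0\quad(0<|s|<S).$$
*For a suitable constant $C$ and large $L$, a certificate of accuracy $L$ and cost*
$$T=C\bigl(r^2L/S^2+r\kappa+E\bigr)$$
*exists whenever $T<L$.*

*Proof.* For large $C$, the condition $T<L$ implies $S\ge4r$ and $\kappa\le L$. Let $\bar\alpha=\max_j\alpha_j$, and set
$$N=\lceil C_1(rL/S+E)\rceil,\qquad K=N/S+\bar\alpha(2\kappa+1),$$
$$w(t)=e^{Kt}\Bigl(\frac{\sinh(t/S)}{t/S}\Bigr)^N,\qquad \zeta(t)=\frac{t}{2r-t}.$$
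The constant $C_1$ is chosen in Step 2. The map $\zeta$ sends the half-plane $\operatorname{Re}t<r$ onto the unit disc. Write $t_s=t+2\pi is$.

We use two bounds on $w$. First, $|\sinh z/z|\le e^{|\operatorname{Re}z|}\min(1,1/|z|)$ gives
$$|w(t)|\le e^{K\operatorname{Re}t+N|\operatorname{Re}t|/S}\min(1,S/|t|)^N. \tag{9}$$
Second,
$$|w(t_s)/w(t)|\le\bigl(S/(2|s|)\bigr)^N\qquad(|t|\le S,\ |s|\ge S). \tag{10}$$
Indeed, in this range $|\sinh(t/S)/(t/S)|\ge2-\sinh1>0.8$, while $|\sinh(t_s/S)|\le\cosh1<1.6$ and $|t_s/S|\ge5|s|/S$.

*Step 1: periodization.* For polynomials $a_j$ in one variable with $\|a_j\|_1\le1$, define
$$F_j(e^t,y)=\sum_{s\in\mathbb Z}w(t_s)\,\bigl\{y_je^{-\alpha_jt_s}-1+a_j(\zeta(t_s))\bigr\}\,B(ye^{-\alpha t_s})^2 . \tag{11}$$
Let $\operatorname{Re}t<r$ and $|y_i|<e^r$. By (9) and the choice of $K$, the $s$-th term is at most
$$3\exp\{2E+(2\kappa+1)r+2Kr\}\min(1,S/|t_s|)^N.$$
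So the series converges locally uniformly, is $2\pi i$-periodic in $t$, and is bounded by $e^T/k$. It defines a bounded holomorphic function for $0<|x|<e^r$, which extends across $x=0$.

*Step 2: cancellation on the curve.* Put $y=e^{\alpha t}$, so that $ye^{-\alpha t_s}=z_{-s}$. The terms with $0<|s|<S$ vanish, together with their first derivatives in $y$.

Let $\varrho=1-2r/S\ge1/2$. On the disc $|\zeta|\le\varrho$ we have $|t|=|2r\zeta/(1+\zeta)|\le S$. There
$$F_j(e^t,e^{\alpha t})=w(t)\{a_j(\zeta)+\mathcal R_j[a_j](\zeta)\},$$
where
$$\mathcal R_j[a](\zeta)=\sum_{|s|\ge S}\frac{w(t_s)}{w(t)}\bigl\{(z_{-s})_j-1+a(\zeta(t_s))\bigr\}B(z_{-s})^2 .$$
By (10), $|\mathcal R_j[a]|\le4S2^{-N}e^{2E}(2+\|a\|_1)$ on this disc.

Let $\mathcal P$ denote Taylor truncation in $\zeta$ to degree less than $L$. Cauchy's estimates give
$$\|\mathcal Pg\|_1\le L\varrho^{-L}\sup_{|\zeta|\le\varrho}|g|\le Le^{4rL/S}\sup_{|\zeta|\le\varrho}|g|.$$
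Choose $C_1$ so that
$$Le^{4rL/S}\cdot4S2^{-N}e^{2E}\le\lambda:=e^{-2E}L^{-2}.$$
The affine map $a\mapsto-\mathcal P\mathcal R_j[a]$ is then a contraction for $\|\cdot\|_1$, with constant $\lambda$. Take $a_j$ to be its fixed point. It satisfies $\|a_j\|_1\le4\lambda$.

The function $a_j+\mathcal R_j[a_j]$ is bounded by one on $|\zeta|\le\varrho$ and vanishes to order $L$ at the origin. For $x=e^t\in U$, with $t$ the principal logarithm, we have $|\zeta|/\varrho\le C/r\le e^{-2}$ and $|w(t)|=e^{O(K)}$. Schwarz's lemma gives $|F(x,f(x))|\le e^{T-2L}$.

*Step 3: the derivative.* Differentiate (11) on the curve. The term $s=0$ contributes $w(t)\{\delta_{ij}+2a_j(\zeta)\partial_iB(z_0)\}$ to $y_i\partial_{y_i}F_j$. The terms with $|s|\ge S$ contribute $O(\kappa\lambda|w(t)|)$. Since $|\partial_iB(z_0)|\le\kappa e^E$,
$$y_i\,\partial_{y_i}F_j=w(t)\{\delta_{ij}+O(1/L)\}\qquad(x\in U).$$
The inverse of $\partial_yF$ therefore has norm at most $Ce^{CK}\le e^T$. ∎

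The second construction applies when the slope is extremely close to a rational number.

**Lemma C.2.** *Let $k=1$. There is a constant $C_2$ with the following property for large $L$. If $p$ and $q\le L$ are coprime and $|q\alpha-p|\le e^{-C_2rL/q}$, then a certificate of accuracy $L$ and cost $Cqr$ exists.*

*Proof.* We first find a holomorphic function $\Lambda$ on $|u|<e^{r/q}$ such that
$$|\Lambda|\le e^{CrL/q},\qquad |\Lambda(x^{1/q})-\log x|\le e^{-2L}\quad(x\in U). \tag{12}$$
If $q$ is at most a constant $q_0$, enclose $U^{1/q}$ in a compact disc in the right half-plane. A Taylor polynomial of $q\log u$ of degree $CL$ then works.

If $q>q_0$, put $u_1=2e^{r/q}-1\le e^{2r/q}$ and $\zeta=(u-1)/(u_1-u)$. Then $|\zeta|\le1$ on the disc, and $u=(1+u_1\zeta)/(1+\zeta)$. Take the truncated series of $q\log u$,
$$\Lambda(u)=q\sum_{j=1}^L\frac{(-1)^{j-1}}j(u_1^j-1)\zeta^j .$$
It is bounded by $qLu_1^L\le e^{3rL/q}$. At $u=x^{1/q}$ we have $|u-1|\le C/q$ and $u_1-1\ge2r/q$. Hence $|u_1\zeta|\le C(1/q+1/r)\le e^{-2}$ for large $q_0$ and $L$. This proves (12).

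Let $\eta=\alpha-p/q$, and note that $p\ge0$. For large $C_2$ we have $|\eta\Lambda|\le e^{-r}\le L^{-3}$. Define
$$F(x,y)=\prod_{u^q=x}\bigl(y-u^pe^{\eta\Lambda(u)}\bigr).$$
This function is holomorphic and bounded by $e^{Cqr}$.

Let $x\in U$ and $y=x^\alpha$. By (12), the factor belonging to the principal root is $O(e^{-2L})$. Since $p$ and $q$ are coprime, every other factor has modulus between $c/q$ and $C$. Thus $|F|\le C^qe^{-2L}$ and $|\partial_yF|\ge\frac12(c/q)^{q-1}$, as required. ∎

The last lemma is a standard diagonal-dominance argument (compare [18]). We use it for both the upper and the lower bound.

**Lemma C.3.** *Let $Z$ be a finite subset of the unit torus in $\mathbb C^k$, whose points are separated by at least $\sigma\le1$ in the maximum norm. For each $z\in Z$ there is a polynomial $B$ that equals one at $z$ and zero on the rest of $Z$, with*
$$\deg B\le C\sigma^{-1}\log(2|Z|),\qquad \|B\|_1\le2 .$$

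*Proof.* Let $m=\lceil4/\sigma\rceil$ and $l=\lceil\log_2(2|Z|)\rceil$. Put
$$\psi(v)=\prod_{j\le k}\Bigl(\frac{1+v_j+\dots+v_j^{m-1}}m\Bigr)^l .$$
Then $\|\psi\|_1=\psi(1,\dots,1)=1$, and $|\psi(z/z')|\le2^{-l}$ for distinct $z,z'\in Z$. The matrix $(\psi(z/z'))$ thus differs from the identity by a matrix whose absolute column sums are at most $1/2$. Its inverse has absolute column sums at most $2$. The appropriate column gives $B$ as a combination of the polynomials $\psi(v/z')$. ∎

## Appendix D: Tools for the Lower Bounds

In this appendix $\Sigma^\star$ is positive definite. Put $t_1=1+\max_I\log x$ and $\Pi=\{\operatorname{Re}t<t_1\}$. Because all slopes are positive, we can fix $R_0$ so large that, on $\Pi$,
$$|e^t|<R_0/2,\qquad 10\,|A_je^{\alpha_jt}|<R_0/2.$$

Let $\mathcal F$ be the class of holomorphic functions on the polydisc of radius $R_0$ that are bounded by one and real at real points. Fix a unit vector $\mathbf e\in\mathbb R^k$. Define $\mathcal DF=\sum_j\mathbf e_j\,y_j\partial_{y_j}F$ and
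$$b(L)=\sup\Bigl\{\max_\Gamma|\mathcal DF|:\ F\in\mathcal F,\ \max_{x\in J}|F(x,f(x))|\le e^{-L}\Bigr\}.$$

**Lemma D.1.** *Suppose that $b(\frac16\log n)\le Ce^{-\tau_n}$, where $\tau_n\to\infty$ and $\tau_n\le\frac14\log n$. Then $n^{-1/2}e^{\tau_n/2}$ is a lower bound.*

*Proof.* Put $\delta=n^{-1/2}e^{\tau_n/2}\le n^{-3/8}$ and $\beta=(A,\alpha+\delta\mathbf e)$. For a signed measure $\nu$, let $\|\nu\|_*=\sup_{F\in\mathcal F}\int F\,d\nu$.

Consider populations $G=G^\star+h\,dx$, where $h$ is supported in $J$, $|h|\le c_0$ and $\int h=0$. These are probability measures by Assumption A.2. The set of such $h$ is convex and weak-$*$ compact. The minimax theorem and $L^1$–$L^\infty$ duality give
$$\min_h\|\mu_{\beta,G}-\mu^\star\|_*=\sup_{F\in\mathcal F}\Bigl\{\int[F(x,f_\beta)-F(x,f)]\,dG^\star-c_0\min_{|a|\le1}\|F(\cdot,f_\beta)-a\|_{L^1(J)}\Bigr\}.$$
The first term in braces equals $\delta\int\log x\,\mathcal DF(x,f(x))\,dG^\star+O(\delta^2)$. In particular it is $O(\delta)$.

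If the expression in braces is positive, it follows that $\|F(\cdot,f)-a\|_{L^1(J)}\le C\delta$. This function has a bounded derivative, so its supremum on $J$ is at most $C\sqrt\delta\le n^{-1/6}$. Applying the definition of $b$ to $(F-a)/2$, we obtain a population $G$ with
$$\|\mu_{\beta,G}-\mu^\star\|_*\le C\delta\,(e^{-\tau_n}+\delta)=o(n^{-1/2}).$$

Let $\varphi$ be the density of $N(0,\Sigma^\star)$. For real $w$, the function $z\mapsto\varphi(w-z)/\varphi(w)$ is entire and is bounded by $e^{C(1+|w|)}$ on the polydisc. Also $(\mu^\star*\varphi)(w)\ge\varphi(w)e^{-C(1+|w|)}$. Hence
$$\chi^2(\mu_{\beta,G}*\varphi,\ \mu^\star*\varphi)\le\|\mu_{\beta,G}-\mu^\star\|_*^2\int\varphi(w)e^{C(1+|w|)}\,dw=o(1/n).$$
The $n$-fold products therefore merge in total variation. Adding $\varepsilon$ can only decrease their distance. ∎

**Lemma D.2.** *Fix a nondegenerate compact real segment $J'\subset\Pi$. Let $\Phi$ be holomorphic on $\Pi$, with $|\Phi|\le1$ on $\Pi$ and $|\Phi|\le e^{-L}$ on $J'$. Then, for $u>0$ and real $\sigma$,*
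$$|\Phi(t_1-u+i\sigma)|\le\exp\Bigl\{-\frac{cLu}{1+u^2+\sigma^2}\Bigr\}. \tag{13}$$

*Proof.* By the two-constants theorem, $\log|\Phi|$ is at most $-L$ times the harmonic measure of $J'$ in $\Pi\setminus J'$. Let $g$ be the Green function of $\Pi$ with pole at the midpoint $t_0$ of $J'$.

The harmonic measure, extended by one on $J'$, is bounded below on the compact set $\{g\ge1\}$. By the maximum principle it is at least $c\min(1,g)$ everywhere. Finally, at $t=t_1-u+i\sigma$,
$$g(t)=\frac12\log\Bigl(1+\frac{4u(t_1-t_0)}{|t-t_0|^2}\Bigr)\ge\frac{cu}{1+u^2+\sigma^2}.$$
This proves (13). ∎

If $F$ is admissible in the definition of $b(L)$, the lemma applies to $\Phi(t)=F(e^t,Ae^{\alpha t})$ with $J'=\log J$. In particular,
$$|F(x,f(x)z_s)|\le e^{-cL/(1+s^2)}\qquad(x\in I,\ s\in\mathbb Z). \tag{14}$$

## Appendix E: Proofs of Theoretical Guarantees

**Proof of Proposition 3.1.** The MMD between a law and the empirical measure of $n$ draws from it has mean at most $n^{-1/2}$. Changing one draw changes it by at most $\sqrt2/n$. By McDiarmid's inequality, it exceeds $n^{-1/2}(1+\sqrt{\log(2/a)})$ with probability at most $a/2$. Apply this to both terms of $\xi_n$ in (4). That inequality holds for any true pair $(\theta,G)$, and $D$ vanishes at the true parameter. ∎

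**Proof of Theorem 3.2.** It suffices to prove both statements with $\eta$ replaced by a constant multiple of $\eta$.

*Upper bound.* Let $S=\lceil L^{(\rho-1)/(2\rho-1)}\rceil$. By (2), the points $z_s$ with $|s|<S$ are separated by at least $cS^{-1/(\rho-1)-\eta}$. Lemma C.3 supplies the polynomial required in Lemma C.1, with $E=\log2$ and $\kappa\le S^{1/(\rho-1)+2\eta}$ for large $L$.

Both $L/S^2$ and $S^{1/(\rho-1)}$ are of order $L^{1/(2\rho-1)}$. So certificates of cost $L^{1/(2\rho-1)+3\eta}$ exist, and Lemma B.3 applies.

*Lower bound.* Since $\alpha\notin\mathbb Q^k$, the lattice $\{m\in\mathbb Z^k:m\cdot\alpha\in\mathbb Z\}$ has rank less than $k$. Choose $\mathbf e$ orthogonal to it. Let $F$ be admissible for $b(L)$, fix $x\in I$, and expand
$$F(x,f(x)v)=\sum_mc_mv^m,\qquad |c_m|\le10^{-|m|}.$$
Then $\mathcal DF(x,f(x))=\sum_m(m\cdot\mathbf e)c_m$.

Let $\kappa=\lfloor L^{1/(2\rho-1+4\eta)}\rfloor$, and let $P$ be the part of the series with $|m|\le\kappa$. Group these indices according to the value $\chi=e^{2\pi im\cdot\alpha}$, and let $C_\chi$ be the sum of the $c_m$ in a group. Then
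$$P(z_s)=\sum_\chi C_\chi\,\chi^s .$$
By (2), distinct values of $\chi$ are separated by at least $c\kappa^{-(\rho-1)-\eta}$. For each $\chi$, Lemma C.3 in one variable gives a polynomial $\sum_{s\le S}b_sv^s$ that isolates it, with $S=\lfloor\kappa^{\rho-1+2\eta}\rfloor$. Thus $C_\chi=\sum_sb_sP(z_s)$. By (14),
$$|C_\chi|\le2\max_{0\le s\le S}|P(z_s)|\le C\bigl(e^{-cL/S^2}+2^{-\kappa}\bigr)\le Ce^{-c\kappa},$$
where the last step uses $L/S^2\ge\kappa$.

By the choice of $\mathbf e$, the number $m\cdot\mathbf e$ is constant on each group. Hence $b(L)\le C\kappa^{k+1}e^{-c\kappa}$. Lemma D.1 completes the proof. ∎

**Proof of Theorem 3.3.**

*Upper bound.* For $S\ge2$, the polynomial
$$B(v)=\prod_{0<|s|<S}\frac{v-z_s}{1-z_s}$$
has degree $2(S-1)\le CH(S)$. It satisfies $\|B\|_1\le e^{2H(S)}$, because $|1-z_s|\ge4\|s\alpha\|$. Lemma C.1 gives cost $Cr^2[L/S^2+H(S)]$ whenever this is less than $L$.

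Lemma C.2 gives cost $Cr\,q_\alpha(C_2rL)$ whenever this is less than $L$. So Lemma B.3 applies with $T(L)=Cr^2\,T_\alpha(C_2rL)$, which proves part 1.

*Lower bound.* By Lemma D.1, it suffices to show that
$$b(L)\le C\exp\{-c\,T_\alpha(cL)\}. \tag{15}$$
Let $C_0$ be a large constant, and let $S\ge1$ be the largest integer with $C_0H(S)\le L/S^2$. Put $h=\log(1/\|S\alpha\|)$. The definition of $S$ gives
$$T_\alpha(L)\le\frac{2L}{S^2},\qquad H(S)+h\ge\frac{L}{4C_0S^2}. \tag{16}$$

Let $F$ be admissible, fix $x\in I$, and put $g(v)=F(x,f(x)v)$. Then $|g|\le1$ for $|v|\le10$, and $\mathcal DF(x,f(x))=g'(1)$.

Interpolate $g$ at $z_0,\dots,z_{S-1}$. Each Lagrange basis polynomial has $\|\cdot\|_1\le e^{2H(S)}$. By (14), the derivative of the interpolant at $1$ is at most $S^2e^{2H(S)-cL/S^2}$. By Hermite's formula on $|v|=10$, the derivative of the remainder at $1$ is at most
$$\frac{10}{9}\,9^{-S}\prod_{s=1}^{S-1}|1-z_s|\le e^{-H(S)}.$$
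Since $S\le2^{S-1}\le e^{H(S)}$, a large choice of $C_0$ gives
$$b(L)\le2e^{-H(S)}. \tag{17}$$

Fix a constant $C_3\ge8C_0$, to be taken large. There are three cases.

*Case 1: $h\le H(S)$.* By (16), $H(S)\ge cT_\alpha(L)$. So (17) implies (15).

*Case 2: $h>H(S)$ and $h\ge L/(C_3S)$.* The integer nearest to $S\alpha$ is coprime to $S$. Otherwise a proper divisor $s$ of $S$ would have $\|s\alpha\|<\|S\alpha\|$, giving $H(S)>h$. Therefore $T_\alpha(L/C_3)\le q_\alpha(L/C_3)\le S$. By (17), $b(L)\le4\cdot2^{-S}$, and (15) follows.

*Case 3: $H(S)<h<L/(C_3S)$.* Here we move toward the branch point, where the function is smaller on the $S$-th sheet. Put $u_0=C_3hS^2/L$. By (16), $h\ge L/(8C_0S^2)$, so $1\le u_0\le S$.

Let $\Phi(t)=F(e^t,Ae^{\alpha t})$, and take real $t\in[t_1-2u_0,\,t_1-u_0]$. By (13), for large $C_3$,
$$\max\{|\Phi(t)|,\ |\Phi(t+2\pi iS)|\}\le e^{-cLu_0/S^2}=e^{-cC_3h}\le e^{-2h}.$$
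These are the values at $v=1$ and $v=z_S$ of the function $v\mapsto F(e^t,Ae^{\alpha t}v)$, which is bounded by one on $|v|\le10$. We also have $4e^{-h}\le|z_S-1|\le2\pi e^{-h}$. Taylor's formula then shows that
$$\Psi(t):=\mathcal DF(e^t,Ae^{\alpha t})$$
satisfies $|\Psi|\le Ce^{-h}$ on this segment. By Cauchy's estimate, $|\Psi|\le1$ on $\Pi$.

Dilate $\Pi$ about $t_1$ by the factor $1/u_0$, so that the segment becomes $[t_1-2,t_1-1]$. Points of $\log I$ are then at distance comparable to $1/u_0$ from the boundary. Lemma D.2, applied to $\Psi/C$, gives
$$b(L)\le Ce^{-ch/u_0}=Ce^{-cL/(C_3S^2)}.$$
With (16), this proves (15). ∎

**Proof of Corollary 3.4.** By Theorem 3.3 and the monotonicity of $T_\alpha$, it suffices to show that $\limsup_{L\to\infty}\log T_\alpha(L)/\log L=\gamma$, and that this is a limit when $\omega\le1$.

*Upper estimate.* For $\omega=\infty$, use $T_\alpha(L)\le L$. Otherwise fix $\omega'>\max(\omega,1)$, so that $\log(1/\|s\alpha\|)\le Cs^{\omega'}$ for all $s$.

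Suppose $s,s'<S$ both satisfy $\|s\alpha\|,\|s'\alpha\|<1/(2S)$, with nearest integers $p,p'$. Then $|ps'-p's|<1$, so $p/s=p'/s'$. All such $s$ are therefore multiples of one denominator $q$, and satisfy $\|s\alpha\|\ge\|q\alpha\|$. Hence
$$H(S)\le S\log(2S)+C(S/q)q^{\omega'}\le CS^{\omega'}.$$
Taking $S=\lceil L^{1/(\omega'+2)}\rceil$ gives $T_\alpha(L)\le CL^{\omega'/(\omega'+2)}$.

*Lower estimate for $\omega\le1$.* We have $H(S)\ge(S-1)\log2$ and $\log(1/\|q\alpha\|)\le Cq^2$. Both terms in (3) are therefore at least $cL^{1/3}$.

*Lower estimate for $\omega>1$.* Fix $1<\omega'<\omega$. There are reduced fractions $p/q$ with $q$ arbitrarily large and
$$h:=\log(1/|q\alpha-p|)\ge q^{\omega'}.$$
Put $L=q^2h$. For $S\le q$ we have $L/S^2\ge h$, and for $S>q$ we have $H(S)\ge h$.

Suppose that $q'=q_\alpha(L)\le h$, with numerator $p'$. Then
$$|pq'-p'q|\le he^{-h}+qe^{-q^2}<1,$$
so $p'/q'=p/q$. The definition of $q_\alpha$ would then give $h\ge L/q=qh$, which is false. Thus $T_\alpha(L)\ge h\ge L^{\omega'/(\omega'+2)}$ along this sequence. Letting $\omega'\uparrow\omega$ completes the proof. ∎
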